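# Simplifying the Convergence Analysis of Wireless Personalized Federated Learning: A Single-Client Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wireless personalized federated learning (WPFL) guides personalized learning (PL) with a federated learning (FL) model that is corrupted by privacy noise, quantization, and transmission errors. Zhao *et al.* derived a convergence upper bound for the PL models by tracking these errors through the uplink, the aggregation, and the downlink. This paper proves the bound without any of these three steps. The proof expands one PL update at one client and estimates three scalar remainders. It applies to every positive learning rate and gives a smaller bias, from which the explicit noise and channel term is absent. One misprinted constant in the original statement is corrected, and a counterexample shows that the correction is necessary.

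## I. Introduction

In personalized federated learning of the Ditto type [2], each client trains its own model while a quadratic penalty draws that model toward a shared one. Zhao *et al.* [1] studied this scheme over wireless links under differential privacy (DP). Their central result is a per-round convergence upper bound for the PL models [1, Thm. 3], which supplies the objective of their min-max scheduling policy and yields an overall bound by iteration [1, Thm. 4].

One difficulty with the existing proof is its length. It bounds the error of the aggregated FL model, then that of the received FL model, and only then that of the PL model [1, Apps. B–D]. Four auxiliary parameters and the moments of every error source are carried through the calculation.

A second difficulty concerns the constants. With PL learning rate $\eta$ and weighting coefficient $\lambda$, the splitting of a cross term in [1, App. D] produces $\eta^2/\lambda$, whereas the theorem contains $\eta^3/\lambda$. A different estimate is therefore needed when $\eta<1$.

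This paper addresses both difficulties. Its contributions are the following.

- We prove the per-round bound from the PL update alone, with the original contraction factor and the original coefficient $\eta^3/\lambda$. No convergence result for FL is proved or invoked.
- We obtain a smaller bias. The term collecting the noise and channel errors is deleted, and the FL contraction factor is replaced by its lower bound $3/4$.
- We deduce the overall bound, and identify targets for which it holds when the weighting coefficient varies between rounds.

One constant is printed in [1] as $G_0^2/\mu+M$ where $G_0/\mu+M$ is meant. We prove the corrected statement for all $G_0$. This implies the printed statement whenever $G_0\ge1$. For $G_0<1$, the printed statement can be false.

Section II discusses earlier analyses, and Section III gives the model and the bound to be proved. Section IV states the results, and Section V concludes. All proofs are in the Appendix.

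*Notation:* $\|\cdot\|$ is the Euclidean norm. For a random vector, $\|x\|_{\mathbb E}=(\mathbb E\|x\|^2)^{1/2}$. This norm obeys the triangle inequality, and $|\mathbb E[x^\top y]|\le\|x\|_{\mathbb E}\|y\|_{\mathbb E}$.

## II. Related Work

### A. Personalization

Li *et al.* [2] introduced Ditto and showed that its personalized models inherit the convergence rate of the global model. DP-Ditto [3] added Gaussian perturbation and bounded the per-round PL error in terms of the FL optimality gap. The analysis in [1] further included quantization and imperfect channels. From this line of work, we retain the expansion of the squared error and the estimate $G_0/\mu+M$ for the distance between an iterate and the optimal global model.

All three analyses pass through a convergence bound for the global model. The present proof does not.

### B. Strongly Convex Optimization

Under strong convexity, a gradient bound confines the iterates to a bounded region, a restriction examined by Nguyen *et al.* [4]. Our bound on the location of the optimal PL model is a case of Moreau's nonexpansiveness of proximal maps [5], and is reproved below. Writing a regularized gradient step as a shrinkage followed by a bounded step is also standard, e.g., in Pegasos [6].

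The contribution here is to show that these elementary facts suffice for the bound of [1], including its constants.

## III. System Model and Problem Statement

### A. PFL Model

Client $n\in\{1,\dots,N\}$ has a loss function $F_n:\mathbb R^d\to\mathbb R$ with minimizer $u_n^*$. Let $\omega^*$ minimize $\frac1N\sum_nF_n$. For $\lambda\in[0,2]$, the optimal PL model is

$$
\varpi_n^*(\lambda)=\arg\min_{\varpi}\Big\{\Big(1-\frac\lambda2\Big)F_n(\varpi)+\frac\lambda2\|\varpi-\omega^*\|^2\Big\}. \tag{1}
$$

In round $t+1$, the client receives a corrupted FL global model $\hat\omega_{n,\mathrm G}^{t+1}$ and computes

$$
\tilde\varpi_n^{t+1}=\tilde\varpi_n^t-\eta\Big[\Big(1-\frac\lambda2\Big)\nabla F_n(\tilde\varpi_n^t)+\lambda\big(\tilde\varpi_n^t-\hat\omega_{n,\mathrm G}^{t+1}\big)\Big]. \tag{2}
$$

Here $\eta=\eta_{\mathrm P,n}^{t+1}>0$ and $\lambda=\lambda_n^{t+1}\in(0,2]$. As in [1], learning rates and weighting coefficients are treated as given. Within a round, $\varpi_n^*$ means $\varpi_n^*(\lambda_n^{t+1})$.

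### B. Communication Model

The communication model is needed only to state the bound of [1]. In round $t$, each client $m$ in a nonempty set $\mathcal N_t$ takes a gradient step of size $\eta_{\mathrm F,m}^t$ from its received global model. It clips the result to norm $C$, adds Gaussian noise of variance $\sigma_{\rm DP}^2$ per element, quantizes to $R\ge1$ bits on $[-C-3\sigma_{\rm DP},C+3\sigma_{\rm DP}]$, and uploads. The server averages the uploads, quantizes on $[-C,C]$, and broadcasts.

With $\beta=1/(2^R-1)$, the half-widths of the two quantization intervals are $E_{\rm L}=\beta(C+3\sigma_{\rm DP})$ and $E_{\rm G}=\beta C$. The uplink and downlink element error probabilities are $\rho_{m,\rm L}^t$ and $\rho_{n,\rm G}^{t+1}$.

For arbitrary $\phi_1,\phi_2,\varphi_1,\varphi_2>0$, the FL process enters the bound through

$$
\varepsilon_{\mathrm F,m}^t=(1+\varphi_1)\big[1+\phi_2+(1+\phi_1)L^2(\eta_{\mathrm F,m}^t)^2-\mu\eta_{\mathrm F,m}^t\big], \tag{3}
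$$

$$
\Gamma_{t+1}=\Big[2\big(1+\tfrac1{\varphi_1}\big)(1+\varphi_2)\rho_{n,\rm G}^{t+1}+H\Big]\Theta_{\rm L}^t+\Gamma_0\,\rho_{n,\rm G}^{t+1}+\Gamma_{\rm c}, \tag{4}
$$

where $\mu$ and $L$ are the constants of Assumption 1 below, and

$$
\begin{aligned}
H&=(1+\varphi_1)\big(1+\tfrac1{\phi_1}+\tfrac1{\phi_2}\big),\\
\Theta_{\rm L}^t&=\frac{2C^2+(2-\beta^2)d(C+3\sigma_{\rm DP})^2-d\sigma_{\rm DP}^2}{|\mathcal N_t|}\sum_{m\in\mathcal N_t}\rho_{m,\rm L}^t,\\
\Gamma_0&=2\big(1+\tfrac1{\varphi_1}\big)\Big[\big(1+\tfrac1{\varphi_2}+d\big)C^2+d(1+\varphi_2)\sigma_{\rm DP}^2+d\varphi_2E_{\rm L}^2\Big],\\
\Gamma_{\rm c}&=dH(\sigma_{\rm DP}^2+E_{\rm L}^2)+2d\big(1+\tfrac1{\varphi_1}\big)E_{\rm G}^2.
\end{aligned}
$$

Since $\beta\le1$, these four quantities are nonnegative. Hence $\Gamma_{t+1}\ge0$.

### C. Problem Statement

With $G_0$ and $M$ as in Assumption 1, put $D=G_0/\mu+M$ and

$$
\begin{aligned}
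\varepsilon_{\mathrm P,n}^{t+1}&=1-\eta\big((1-\lambda/2)\mu+\lambda\big)+\eta^2,\\
G_n^{t+1}&=\big((1-\lambda/2)G_0+\lambda D\big)^2,\\
\Psi_n^{t+1}&=(1+\eta^2)\lambda^2+\eta^3/\lambda.
\end{aligned}
$$

The statement to be proved [1, Thm. 3] is

$$
\mathbb E\|\tilde\varpi_n^{t+1}-\varpi_n^*\|^2\le\varepsilon_{\mathrm P,n}^{t+1}\,\mathbb E\|\tilde\varpi_n^t-\varpi_n^*\|^2+\Phi_n^{t+1}, \tag{5}
$$

with bias

$$
\Phi_n^{t+1}=(1+\lambda^3)\eta^2G_n^{t+1}+\Psi_n^{t+1}\Big(\Gamma_{t+1}+\frac{D^2}{|\mathcal N_t|}\sum_{m\in\mathcal N_t}\varepsilon_{\mathrm F,m}^t\Big). \tag{6}
$$

The factor $D^2$ displayed in (6) is the one misprinted in [1] as $(G_0^2/\mu+M)^2$.

## IV. Convergence Analysis of WPFL

We first locate the models (Section IV-A), and then bound the PL error over one round (Section IV-B) and over $T$ rounds (Section IV-C). The hypotheses are those of [1].

**Assumption 1.** For every client $n$:

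- $F_n$ is $\mu$-strongly convex and $L$-smooth, so that $0<\mu\le L$;
- $\mathbb E\|\nabla F_n(y)\|^2\le G_0^2$ for $y\in\{\tilde\varpi_n^t,\hat\omega_{n,\rm G}^t\}$ and every round $t$;
- $\|u_n^*-\omega^*\|\le M$.

The second item spells out the two sequences to which the gradient bound is applied in [1, App. D].

### A. Distances Between the Models

**Lemma 1.** *Under Assumption 1, $\|\varpi_n^*-u_n^*\|\le M$. Moreover, for $y\in\{\tilde\varpi_n^t,\hat\omega_{n,\rm G}^{t+1}\}$ and any point $b$ with $\|b-u_n^*\|\le M$,*

$$
\|y-b\|_{\mathbb E}\le D. \tag{7}
$$

*In particular, (7) holds for $b=\omega^*$ and $b=\varpi_n^*$.*

*Proof:* See Appendix A.

### B. Per-Round Convergence of PL

**Theorem 1.** *Under Assumption 1, for all $\eta>0$ and $\lambda\in(0,2]$, the update (2) satisfies*

$$
\mathbb E\|\tilde\varpi_n^{t+1}-\varpi_n^*\|^2\le\varepsilon_{\mathrm P,n}^{t+1}\,\mathbb E\|\tilde\varpi_n^t-\varpi_n^*\|^2+\bar\Phi_n^{t+1}, \tag{8}
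$$

*where*

$$
\bar\Phi_n^{t+1}=(1+\lambda^3)\eta^2G_n^{t+1}+\tfrac34\Psi_n^{t+1}D^2 .
$$

*Furthermore, $\bar\Phi_n^{t+1}\le\Phi_n^{t+1}$, so (5) holds.*

*Proof:* See Appendix B.

The proof does not use how the received model was generated. It therefore covers any scheduler, quantizer, DP mechanism, and channel for which Assumption 1 holds. Noise can still harm learning, and it affects (8) through $G_0$, which must bound the gradients at the corrupted models. Once $G_0$ is given, however, the additional term $\Gamma_{t+1}$ is unnecessary.

If $G_0\ge1$, then $D\le G_0^2/\mu+M$, so Theorem 1 also gives (5) exactly as printed in [1]. Appendix D shows that the printed version can fail when $G_0<1$.

### C. Overall Convergence of PL

Iterating a per-round bound requires the same target in every round. The iteration in [1, App. E] takes this for granted, and it is automatic when the weighting coefficient is constant. The next theorem covers that case and also allows the coefficient to vary.

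**Theorem 2.** *Let Assumption 1 hold, and let $\varpi_n^*=\varpi_n^*(\bar\lambda)$, where $0\le\bar\lambda\le\lambda_n^t$ for $t=1,\dots,T$. Suppose that $\varepsilon_{\mathrm P,n}^t\le\varepsilon_{\rm P}^{\max}\in(0,1)$ and $\bar\Phi_n^t\le\Phi^{\max}$ in these rounds. Then*

$$
\mathbb E\|\tilde\varpi_n^T-\varpi_n^*\|^2\le(\varepsilon_{\rm P}^{\max})^T\,\mathbb E\|\tilde\varpi_n^0-\varpi_n^*\|^2+\frac{1-(\varepsilon_{\rm P}^{\max})^T}{1-\varepsilon_{\rm P}^{\max}}\,\Phi^{\max}. \tag{9}
$$

*Proof:* See Appendix C.

Any upper bound on the $\Phi_n^t$ is an admissible $\Phi^{\max}$, which gives the bound of [1, Thm. 4]. Every schedule of coefficients is covered by taking $\bar\lambda=\min_t\lambda_n^t$. No claim is made for larger $\bar\lambda$, and Appendix D shows that some relation between $\bar\lambda$ and the schedule is necessary.

## V. Conclusion

The PL convergence bound of WPFL follows from a distance estimate and one expansion of the PL update. This argument removes the uplink, aggregation, and downlink analyses, justifies the coefficient $\eta^3/\lambda$, and reduces the bias. It also shows that, under Assumption 1, the explicit noise and channel term of the original bound can be omitted.

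## Appendix

Fix a client and a round, and write $a=1-\lambda/2$. Strong convexity and the optimality condition of (1) give

$$
\big(\nabla F_n(y)-\nabla F_n(y')\big)^\top(y-y')\ge\mu\|y-y'\|^2, \tag{10}
$$

$$
a\nabla F_n(\varpi_n^*)=\lambda(\omega^*-\varpi_n^*). \tag{11}
$$

### A. Proof of Lemma 1

Take the inner product of (11) with $\varpi_n^*-u_n^*$. The left side is nonnegative by (10), since $\nabla F_n(u_n^*)=0$. Therefore,

$$
\|\varpi_n^*-u_n^*\|^2\le(\omega^*-u_n^*)^\top(\varpi_n^*-u_n^*)\le M\|\varpi_n^*-u_n^*\|,
$$

which proves the first claim. By (10) again, $\mu\|y-u_n^*\|\le\|\nabla F_n(y)\|$, so $\|y-u_n^*\|_{\mathbb E}\le G_0/\mu$. The triangle inequality gives (7). ∎

### B. Proof of Theorem 1

Let $s=\eta\lambda$, $G=G_n^{t+1}$, $x=\tilde\varpi_n^t-\varpi_n^*$, and $X=\|x\|_{\mathbb E}$. By (2), the new error is $(1-s)x-\eta v$, where

$$
\begin{aligned}
v&=a\nabla F_n(\tilde\varpi_n^t)+\lambda\big(\varpi_n^*-\hat\omega_{n,\rm G}^{t+1}\big)\\
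&=a\big(\nabla F_n(\tilde\varpi_n^t)-\nabla F_n(\varpi_n^*)\big)+\lambda\big(\omega^*-\hat\omega_{n,\rm G}^{t+1}\big).
\end{aligned}
$$

The second form follows from (11). Lemma 1 gives $X\le D$ and, from the first form, $\|v\|_{\mathbb E}\le aG_0+\lambda D=\sqrt G$.

Put $w=\eta\,\mathbb E[x^\top v]$. Then

$$
\eta a\mu X^2-sXD\le w\le\eta\sqrt G\,D. \tag{12}
$$

The lower bound uses the second form of $v$, (10), and Lemma 1. The upper bound is the Cauchy–Schwarz inequality. Expanding the square and applying the lower bound to the term $-w$ yields

$$
\begin{aligned}
\mathbb E\|(1-s)x-\eta v\|^2&\le(1-s)^2X^2-w+(2s-1)w+\eta^2G\\
&\le(1-s-\eta a\mu)X^2+\eta^2G+s^2X^2+sX(D-X)+(2s-1)w.
\end{aligned} \tag{13}
$$

It remains to bound the last three terms. Let $\kappa=\lambda^2+\eta^3/\lambda$, so that $\Psi_n^{t+1}=s^2+\kappa$. The arithmetic–geometric mean (AM–GM) inequality for $\lambda^2/2,\ \lambda^2/2,\ \eta^3/\lambda$ gives $\kappa\ge3s/4^{1/3}\ge5s/3$. Since $s^2/4\le\eta^2$ and $X\le D$,

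$$
s^2X^2\le\eta^2X^2+\tfrac34s^2D^2,\qquad sX(D-X)\le\tfrac14sD^2\le\tfrac3{20}\kappa D^2. \tag{14}
$$

The last term satisfies

$$
(2s-1)w\le\lambda^3\eta^2G+\tfrac35\kappa D^2. \tag{15}
$$

Indeed, if $s\le\frac12$, then $w\ge-sD^2$ gives $(2s-1)w\le sD^2\le\frac35\kappa D^2$. If $s>\frac12$, then (12) and Young's inequality give

$$
(2s-1)w\le2\big(s-\tfrac12\big)\eta\sqrt G\,D\le\lambda^3\eta^2G+\frac{(s-\frac12)^2}{\lambda^3}D^2.
$$

AM–GM for $s-\frac12,\ s-\frac12,\ 1$ gives $(s-\frac12)^2\le\frac8{27}s^3$. The coefficient of $D^2$ is thus at most $\frac8{27}\eta^3\le\frac{16}{27}\kappa\le\frac35\kappa$, where $\lambda\le2$ was used. This proves (15).

Substituting (14) and (15) into (13) gives (8), because $\frac3{20}+\frac35=\frac34$.

Finally, (3) and $L\ge\mu$ imply

$$
\varepsilon_{\mathrm F,m}^t\ge1-\mu\eta_{\mathrm F,m}^t+(\mu\eta_{\mathrm F,m}^t)^2\ge\tfrac34 .
$$

Together with $\Gamma_{t+1}\ge0$, this shows that $\bar\Phi_n^{t+1}\le\Phi_n^{t+1}$. ∎

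The proof also applies when (2) uses a stochastic gradient that is unbiased given $\tilde\varpi_n^t$ and has second moment at most $G_0^2$. This changes neither $w$ nor the bound on $\|v\|_{\mathbb E}$.

### C. Proof of Theorem 2

We check that (8) holds in each round for the fixed target $z=\varpi_n^*(\bar\lambda)$. If the round's coefficient $\lambda$ equals $\bar\lambda$, this is Theorem 1.

If $\lambda>\bar\lambda$, put

$$
\theta=\frac{a\bar\lambda}{(1-\bar\lambda/2)\lambda}\in[0,1],\qquad\omega'=(1-\theta)z+\theta\omega^*.
$$

The optimality condition for $z$ gives $a\nabla F_n(z)=\lambda(\omega'-z)$, which is (11) for the pair $(z,\omega')$. Also, $\|z-u_n^*\|\le M$, by Lemma 1 if $\bar\lambda>0$ and because $z=u_n^*$ otherwise. Hence $\|\omega'-u_n^*\|\le M$ by convexity. Appendix B uses no other property of $(\varpi_n^*,\omega^*)$, so it applies to $(z,\omega')$.

Thus $e_t=\mathbb E\|\tilde\varpi_n^t-z\|^2$ satisfies $e_{t+1}\le\varepsilon_{\rm P}^{\max}e_t+\Phi^{\max}$. Induction on $t$ gives (9). ∎

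### D. Two Counterexamples

These examples are not used in the proofs above.

*1) The misprinted constant.* Take $N=d=1$ and $F_1(y)=y^2/20$. Then $\mu=L=0.1$, $M=0$, and all optimal models are $0$. Use error-free links and set

$$
C=\lambda=1,\quad R=16,\quad\eta=\eta_{\rm F}=0.1,\quad\sigma_{\rm DP}=\phi_1=\phi_2=\varphi_1=\varphi_2=10^{-3}.
$$

Start from $\tilde\varpi_1^0=\hat\omega_{1,\rm G}^0=1$. Every received model lies in $[-1,1]$. So does every PL model, since (2) becomes

$$
\tilde\varpi_1^{t+1}=0.895\,\tilde\varpi_1^t+0.1\,\hat\omega_{1,\rm G}^{t+1}.
$$

Assumption 1 therefore holds with $G_0=0.1$.

The first FL step gives $0.99$. Perturbation and the two quantizations move this value by at most $\sigma_{\rm DP}+E_{\rm L}+E_{\rm G}<0.01$ in expectation. Hence $\mathbb E\tilde\varpi_1^1\ge0.993$, and the left side of (5) at $t=0$ exceeds $0.98$.

In this round, $\varepsilon_{\rm P}=0.905$, $G=1.1025$, $\Psi=1.011$, $\varepsilon_{\rm F}<1$, and $\Gamma_{t+1}=\Gamma_{\rm c}<0.003$. With the printed factor $(G_0^2/\mu+M)^2=0.01$, the right side of (5) is at most

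$$
0.905+0.02205+1.011\,(0.003+0.01)<0.95.
$$

The printed inequality fails.

*2) A target unrelated to the schedule.* Take $F_1(y)=(y-1)^2/2$, $F_2(y)=(y+1)^2/2$, and $C=1$. Then $\mu=M=1$, $\omega^*=0$, and $\varpi_1^*(1)=1/3$. Start each PL model at $u_n^*$ and the global model at $0$. Use $\eta=\lambda=\delta$ in every round, with $\delta>0$ small and the FL parameters fixed.

All PL models and received models stay in $[-1,1]$, so $G_0=2$ is admissible. With $a=1-\delta/2$, induction in (2) gives $\tilde\varpi_1^t\ge(a-\delta)/(a+\delta)$ for all $t$. The squared distance to $\varpi_1^*(1)$ is therefore at least $4/9-O(\delta)$.

However, $\Phi_n^t=O(\delta^2)$ uniformly in $t$, and $1-\varepsilon_{\rm P}=\delta-\delta^2/2$. The right side of (9) thus tends to a limit of size $O(\delta)$ as $T\to\infty$. Hence (9) fails for $\bar\lambda=1$ when $\delta$ is small and $T$ is large.
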